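\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\bA}{\bar{A}}
\newcommand{\bB}{\bar{B}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\plp}{p_{\rm LP}}

\title{\LARGE \bf Approximating Minimum Cost Constrained Input Selection for Structural Controllability:\\ From Maximum Degree to Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

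\begin{abstract}
This paper studies the selection of a cheapest subset of given inputs that keeps a structured system controllable. Moothedath, Chaporkar and Belur gave a $\Delta$-approximation, where $\Delta-1$ is the largest number of non-top linked strongly connected components influenced by one input. The greedy algorithm for submodular cover lowers this to the harmonic number $H(\Delta)$. We replace $\Delta$ by a measure of sparsity of the bipartite graph that joins the inputs to these components. Suppose that deleting at most $b$ edges at each component leaves at most $a$ edges at each input, where $a\geqslant1$. We give a deterministic polynomial algorithm with ratio $\max\{3,\,b,\,\ln a+3/2\}$, for any state matrix and any non-negative costs. In particular, if the graph has density, arboricity or degeneracy at most an integer $k\geqslant3$, then the ratio is $k$, however large $\Delta$ is. Unless P\,=\,NP, the ratio $k$ is optimal for every $k\geqslant4$, and also for $k=3$ under the Unique Games Conjecture. For density at most two, which includes planar systems, we obtain the ratio $5/2$. A variant of the algorithm has ratio strictly below $H(\Delta)$ on every system. We also obtain a $k$-approximation for weighted dominating set in graphs of arboricity $k\geqslant3$.
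\end{abstract}

\section{Introduction}\label{sec:intro}
Let $\dot x=Ax+Bu$ be a linear system of which only the zero patterns of $A$ and $B$ are known, and let every input carry a cost. The task is to retain a cheapest set of inputs under which the system is structurally controllable. Such a set has to remove all dilations. It also has to influence every non-top linked strongly connected component (SCC) of the state digraph, that is, every SCC which no other SCC influences. The known ratios for general systems grow with the number of these SCCs that a single input can reach. Two examples show why this can be a poor measure of difficulty.

\subsection{Broadcast Actuator Example}
A plant consists of $q$ subsystems, each forming a non-top linked SCC. A local actuator reaches at most $a$ subsystems. Each subsystem also listens to at most $b$ broadcast signals, and a broadcast signal may reach the whole plant. One such signal makes the maximum degree equal to $q$.

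The loss this causes in the earlier algorithms is real. Take $q$ decoupled states with self-loops, one broadcast input of cost $1+\epsilon$ that reaches all of them, and a dedicated input for each state. If the dedicated inputs cost $1$, the algorithm of \cite{MCB} pays $q$. If they cost $1,1/2,\ldots,1/q$, the greedy algorithm pays about $\ln q$. Yet the inputs and states here form a tree.

\subsection{Influence Network Example}
Consider agents with decoupled first order dynamics, where an input placed at an agent acts on that agent and on its acquaintances. Suppose the acquaintance graph has grown by linking each newcomer to at most $k$ earlier agents. Some agents may then have very many acquaintances, but any $r$ agents span at most $kr$ links. One would like a guarantee that depends on $k$ alone.

Structural controllability was introduced by Lin \cite{Lin}. Pequito, Kar and Aguiar showed that input selection is NP-hard when the pattern of $B$ is prescribed \cite{PKA}. Moothedath, Chaporkar and Belur \cite{MCB} reduced the problem to a fixed cost flow problem and obtained a $\Delta$-approximation. Here $\Delta$ is the maximum in-degree of an input vertex in their flow network, which is one more than the largest number of non-top linked SCCs influenced by an input. In \cite{MCB2} they treat the covering and matching requirements separately, which gives a logarithmic ratio. Linear programming relaxations, and conditions under which they are exact, are studied by Zhang et al.\ \cite{ZXZ,ZXLS}.

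The best general ratio that we can draw from the literature is $H(\Delta)=1+1/2+\cdots+1/\Delta$. It follows from Wolsey's theorem on submodular cover \cite{Wol} (see Remark~\ref{rem:wolsey}). No bound in terms of $\Delta$ alone can be much smaller, since set cover with sets of size $a$ is NP-hard to approximate within $\ln a-O(\ln\ln a)$ \cite{Tre}. For set cover itself, see \cite{GLL} for improvements in the lower order term, and \cite{Hoc,SS} for bounds that apply when every element lies in few sets.

The closest work on sparsity concerns dominating set in graphs of arboricity $k$. Bansal and Umboh \cite{BU} obtained the ratio $3k$ by rounding a linear program with the help of an orientation of the graph. Dvo\v{r}\'ak \cite{Dvo} improved this to $2k+1$, and Sun \cite{Sun} obtained $k+1$ for the weighted problem. These results involve no matching requirement, and handling that requirement separately adds one to the ratio.

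Our contributions are as follows. Sparsity and density refer to the bipartite graph between the inputs and the non-top linked SCCs (see Definition~\ref{def:sparse}).

\noindent$\bullet$ We give a deterministic polynomial algorithm with ratio $\max\{3,b,\ln a+3/2\}$ for $(a,b)$-sparse systems (see Theorem~\ref{th:main}). Every system is $(\Delta-1,0)$-sparse, while $a$ and $b$ can be constant on systems with unbounded $\Delta$.

\noindent$\bullet$ We show that, unless P\,=\,NP, this ratio is exactly optimal when $b\geqslant\max\{4,\ln a+3/2\}$, and is within an additive $O(\ln\ln a)$ of optimal for all $b$ when $a$ is large (see Theorem~\ref{th:hard}).

\noindent$\bullet$ We obtain the ratio $k$ for density at most an integer $k\geqslant3$. Unless P\,=\,NP, it is optimal for $k\geqslant4$, and for $k=3$ under the Unique Games Conjecture (see Corollary~\ref{cor:density}). For density at most two we obtain $5/2$ (see Corollary~\ref{cor:planar}).

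\noindent$\bullet$ We give a variant whose ratio is slightly, but strictly, below $H(\Delta)$ for every system (see Theorem~\ref{th:delta}).

\noindent$\bullet$ We lower Sun's ratio for weighted dominating set from $k+1$ to $k$, for every $k\geqslant3$ (see Corollary~\ref{cor:dom}).

We borrow three ideas. Charging along an orientation comes from \cite{BU}. Scaling up a fractional cover and then repairing the uncovered elements is used in \cite{SS}. Rounding along alternating paths is the pipage method of Ageev and Sviridenko \cite{AS}. The new ingredient is a non-linear scaling of the fractional solution, under which each input saves enough to pay for the repairs charged to it. This is why the ratio is exactly $b$, with no additive term.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:graph} gives the graph theoretic background. Section~\ref{sec:lp} presents a linear program and its rounding. Section~\ref{sec:approx} contains the approximation algorithm and Section~\ref{sec:hard} the lower bounds. Special classes of systems are treated in Section~\ref{sec:cases}, and Section~\ref{sec:conclu} concludes.

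\section{Problem Formulation}\label{sec:problem}
A structured system is a pair of patterns $\bA\in\{0,\star\}^{n\times n}$ and $\bB\in\{0,\star\}^{n\times m}$. A realization is a pair of real matrices that vanish wherever the patterns do.

\begin{defn}
The system $(\bA,\bB)$ is structurally controllable if at least one of its realizations is controllable.
\end{defn}

We write $[m]=\{1,\ldots,m\}$ and $H(r)=\sum_{l=1}^r1/l$, with $H(0)=0$. For $\cW\subseteq[m]$, let $\bB_\cW$ consist of the columns of $\bB$ indexed by $\cW$. Let $\cK$ be the family of sets $\cW$ for which $(\bA,\bB_\cW)$ is structurally controllable. We assume throughout that $[m]\in\cK$. Input $j$ has a rational cost $p_j\geqslant0$, and $p(\cW)=\sum_{j\in\cW}p_j$. The \emph{minimum cost constrained input selection} (minCCIS) problem is the following.

\begin{prob}\label{prob:main}
Given $(\bA,\bB)$ and the costs $p_j$, find $\cW\in\cK$ that minimizes $p(\cW)$.
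\end{prob}

The minimum is denoted by $p^\star$. An algorithm has ratio $R$ if it always returns $\cW\in\cK$ with $p(\cW)\leqslant R\,p^\star$. Unit costs give the minimum cardinality problem, so our algorithms apply to it too.

\section{Graph Theoretic Conditions and Sparsity}\label{sec:graph}
The state digraph $\cD(\bA)$ has vertices $x_1,\ldots,x_n$ and an edge from $x_r$ to $x_l$ when $\bA_{lr}=\star$. The system digraph $\cD(\bA,\bB)$ has, in addition, vertices $u_1,\ldots,u_m$ and an edge from $u_j$ to $x_l$ when $\bB_{lj}=\star$. Let $\cN_1,\ldots,\cN_q$ be the non-top linked SCCs of $\cD(\bA)$, and put
\[
\Gamma_i=\{j\in[m]: u_j\mbox{ has an edge into }\cN_i\}.
\]
A set $\cW$ \emph{misses} $\cN_i$ if $\cW\cap\Gamma_i=\emptyset$.

The system bipartite graph $\cB(\bA,\bB)$ has \emph{row} vertices $x'_1,\ldots,x'_n$ and \emph{column} vertices $x_1,\ldots,x_n,u_1,\ldots,u_m$. Its edges are the $\star$ entries of $[\bA~\bB]$. We call $\cW$ \emph{dilation free} if some matching in $\cB(\bA,\bB)$ covers all rows and uses no input outside $\cW$. Lin's criterion has the following standard form.

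\begin{prop}[\cite{Lin}; see {\cite[Section III]{MCB}}]\label{prop:lin}
A set $\cW$ belongs to $\cK$ if and only if it is dilation free and misses none of $\cN_1,\ldots,\cN_q$.
\end{prop}

The \emph{incidence graph} $\cG$ is the simple bipartite graph that joins $\cN_i$ to $u_j$ when $j\in\Gamma_i$. The parameter $\Delta$ of \cite{MCB} is one plus the maximum degree of an input in $\cG$. Since $[m]\in\cK$, we have $\Delta\geqslant2$.

\begin{rem}\label{rem:wolsey}
Add the number of non-top linked SCCs that $\cW$ does not miss to the size of a maximum matching in $\cB(\bA,\bB_\cW)$. This is a monotone, integer valued, submodular function of $\cW$. It is maximal exactly on $\cK$, and one input raises it by at most $\Delta$. Hence the greedy algorithm of \cite{Wol} has ratio $H(\Delta)$.
\end{rem}

For $I\subseteq[q]$ and $J\subseteq[m]$, let $E(I,J)$ be the set of edges of $\cG$ between the SCCs in $I$ and the inputs in $J$.

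\begin{defn}\label{def:sparse}
Let $a\geqslant1$ and $b\geqslant0$ be integers. The system is $(a,b)$-sparse if each $\Gamma_i$ can be partitioned as $P_i\cup Q_i$ so that $|P_i|\leqslant b$ for all $i$ and every input lies in at most $a$ of the sets $Q_i$. The density of the system is the maximum of $|E(I,J)|/(|I|+|J|)$ over all $I,J$ that are not both empty.
\end{defn}

The density is at most the arboricity of $\cG$, which is at most its degeneracy. The degeneracy is at most $\min\{\Delta-1,\max_i|\Gamma_i|\}$. Sparsity has the following classical description in terms of edge counts (compare \cite{Hak}).

\begin{lem}\label{lem:hall}
The system is $(a,b)$-sparse if and only if $|E(I,J)|\leqslant b|I|+a|J|$ for all $I\subseteq[q]$ and $J\subseteq[m]$. This can be tested in polynomial time.
\end{lem}
\begin{proof}
Give $b$ slots to each SCC and $a$ slots to each input. The system is $(a,b)$-sparse exactly when the edges of $\cG$ can be placed in distinct slots, each at one of its two ends. This is a bipartite matching problem, and the inequalities are necessary for it. Conversely, a set of edges whose ends form $I$ and $J$ has at most $|E(I,J)|$ members and has $b|I|+a|J|$ slots available. So the inequalities imply Hall's condition.
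\end{proof}

\section{Input Selection and Linear Programming}\label{sec:lp}
We relax the two conditions of Proposition~\ref{prop:lin} together. There is a variable $\xi_j$ for each input and a weight $z_e$ for each edge $e$ of $\cB(\bA,\bB)$. The \emph{load} $z(v)$ of a vertex $v$ is the total weight of the edges at $v$.

\begin{prob}\label{prob:lp}
Minimize $\sum_jp_j\xi_j$ over $\xi\in[0,1]^m$ and $z\geqslant0$, subject to

\noindent(1)~$z(x'_l)=1$ and $z(x_l)\leqslant1$ for all $l\in[n]$,

\noindent(2)~$z(u_j)\leqslant\xi_j$ for all $j\in[m]$, and

\noindent(3)~$\sum_{j\in\Gamma_i}\xi_j\geqslant1$ for all $i\in[q]$.
\end{prob}

From now on, $(\xi,z)$ is a rational optimal solution, found in polynomial time, and $\plp$ is its value. Every $\cW\in\cK$ together with its matching gives a feasible point. Hence $\plp\leqslant p^\star$.

For penalties $w_1,\ldots,w_q\geqslant0$ and $y\in[0,1]^m$, define
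\begin{equation}\label{eq:F}
F_w(y)=\sum_{j=1}^mp_jy_j+\sum_{i=1}^qw_i\prod_{j\in\Gamma_i}(1-y_j).
\end{equation}
This is the expected cost of selecting each input $j$ independently with probability $y_j$ and paying $w_i$ for each missed SCC. An independent selection need not be dilation free. The next lemma, an application of pipage rounding \cite{AS}, obtains a dilation free set at no extra cost.

\begin{lem}\label{lem:pipage}
Given rational $w\geqslant0$ and rational $y$ with $\xi_j\leqslant y_j\leqslant1$ for all $j$, one can find in polynomial time a dilation free set $\cS$ such that
\[
p(\cS)+\sum_{i:\,\cS\cap\Gamma_i=\emptyset}w_i\leqslant F_w(y).
\]
\end{lem}
\begin{proof}
Start with the weights $z$. Join each $u_j$ to a new private vertex by an edge of weight $y_j-z(u_j)$. The graph remains bipartite, with the private vertices on the side of the rows. We modify the weights while keeping three properties: all weights lie in $[0,1]$, every row has load one, and every column has load at most one. At all times $y_j$ denotes the current load of $u_j$. Call an edge fractional if its weight lies in $(0,1)$.

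Suppose there is a fractional edge. Take a cycle of fractional edges if one exists. Otherwise the fractional edges form a forest, and we take a maximal path in it. Add $+\theta$ and $-\theta$ alternately to the weights along the cycle or path. The values of $\theta$ that keep the weights in $[0,1]$ form a closed interval around zero. At either end of the interval, some fractional edge becomes integral.

A cycle has even length, so it changes no load. A path changes only the loads of its two ends. An end has exactly one fractional edge, so its load is not an integer, and it is not a row. If an end is a column, then all its other edges have weight zero, because its load is at most one. Its load therefore equals the weight of its path edge and stays in $[0,1]$. Thus the three properties are preserved.

If at most one end is an input, then at most one coordinate of $y$ moves, and $F_w$ is affine in $\theta$. If both ends are inputs, then the path has even length, and two coordinates move as $y_j+\theta$ and $y_l-\theta$. A product in \eqref{eq:F} that contains both coordinates is a non-negative multiple of $(1-y_j-\theta)(1-y_l+\theta)$, and all other terms are affine. In every case $F_w$ is concave in $\theta$. So we can move to an end of the interval without increasing $F_w$.

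Integral edges are never changed, so the number of steps is at most the number of edges. A common denominator of the initial weights remains a common denominator throughout, so the procedure is polynomial. When it stops, $y\in\{0,1\}^m$. Put $\cS=\{j:y_j=1\}$. The original edges of weight one form a matching that covers all rows and uses only inputs of $\cS$. The final value of $F_w$ is the left side of the claimed inequality.
\end{proof}

\section{Approximation Algorithm for minCCIS}\label{sec:approx}
It remains to choose $y$. Fix a rational target ratio $R$, where either $R\geqslant3$ or $R=5/2$. Put
\[
t=R-1,\qquad T(s)=1+s+\frac{s^2}{2}+\frac{s^3}{6},
\]
and define, for $\zeta\in[0,1]$,
\begin{equation}\label{eq:pi}
\pi(\zeta)=\begin{cases}
\dfrac{1-R\zeta}{1-\zeta\,T(t\zeta)}, & \zeta<1/R,\\[2mm]
0, & \zeta\geqslant1/R.
\end{cases}
\end{equation}
We take $y_j=1-\pi(\xi_j)$. Linear scaling by $R$ would correspond to the numerator alone. The denominator holds back a reserve for repairs. We use $T$ in place of the exponential function to keep all numbers rational. The procedure is given in Algorithm~\ref{alg:main}. Its last stage is the cheapest input rule of \cite{MCB}, applied only to the missed SCCs.

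\begin{algorithm}[t]
\caption{Approximating minCCIS with target ratio $R$}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} System $(\bA,\bB)$, costs $p_j$ and target ratio $R$
\State Solve Problem~\ref{prob:lp} to get $(\xi,z)$
\State $y_j\gets1-\pi(\xi_j)$ for $j\in[m]$
\State $w_i\gets\min_{j\in\Gamma_i}p_j$ for $i\in[q]$
\State Obtain $\cS$ from Lemma~\ref{lem:pipage} and set $\cW\gets\cS$
\For{each $i$ with $\cS\cap\Gamma_i=\emptyset$}
\State Add a cheapest input of $\Gamma_i$ to $\cW$
\EndFor
\Statex \textbf{Output:} Input set $\cW$
\end{algorithmic}
\end{algorithm}

For the analysis, put
\[
\phi(\zeta)=e^{t\zeta}\pi(\zeta),\qquad
C=\begin{cases}1.55,& R\geqslant3,\\ 2,& R=5/2.\end{cases}
\]
For $\zeta<1/R$, the inequalities $T(s)\leqslant e^s$ and $e^{-s}\geqslant1-s$ give
\[
1-\zeta T(t\zeta)\geqslant e^{t\zeta}(e^{-t\zeta}-\zeta)\geqslant e^{t\zeta}(1-R\zeta)>0.
\]
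Thus $\pi$ is well defined, and
\begin{equation}\label{eq:phi}
0\leqslant\phi(\zeta)\leqslant\frac{1-R\zeta}{e^{-t\zeta}-\zeta}\leqslant1\qquad(\zeta<1/R).
\end{equation}
For $\zeta\geqslant1/R$ we have $\phi(\zeta)=0$. The first lemma shows that $y$ is a valid argument for Lemma~\ref{lem:pipage}, and it measures the reserve.

\begin{lem}\label{lem:budget}
For every $\zeta\in[0,1]$, we have $\zeta\leqslant1-\pi(\zeta)\leqslant1$ and
\begin{equation}\label{eq:budget}
1-\pi(\zeta)+0.98\,\zeta\,\phi(\zeta)\leqslant R\zeta.
\end{equation}
\end{lem}
\begin{proof}
Both claims are immediate for $\zeta\geqslant1/R$. Let $\zeta<1/R$. Then $\zeta<2/5$ and $t\geqslant3/2$, so \eqref{eq:phi} gives
\[
0\leqslant\pi(\zeta)\leqslant e^{-3\zeta/2}\leqslant1-\tfrac32\zeta+\tfrac98\zeta^2\leqslant1-\zeta.
\]
The function $e^{-s}T(s)$ has derivative $-e^{-s}s^3/6$. On $[0,1]$ it is therefore at least $8/(3e)>0.98$. Since $t\zeta<1$, we get $0.98\,\phi(\zeta)\leqslant T(t\zeta)\pi(\zeta)$. So the left side of \eqref{eq:budget} is at most $1-\pi(\zeta)\big(1-\zeta T(t\zeta)\big)=R\zeta$.
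\end{proof}

The second lemma bounds $\phi$ as $\zeta$ approaches $1/R$.

\begin{lem}\label{lem:decay}
For $0\leqslant\zeta<1/R$, we have $\phi(\zeta)^R\leqslant C(1-R\zeta)$.
\end{lem}
\begin{proof}
Put $v=R\zeta$, $h=1-v$ and $\tau=t/R$. By \eqref{eq:phi}, $\phi(\zeta)\leqslant h/D$, where
\[
D=e^{-\tau v}-(1-\tau)v=h+(e^{-\tau v}-1+\tau v).
\]
The second expression shows that, for fixed $v$, $D$ is non-decreasing in $\tau$. The tangent to $e^{-s}$ at $s=0.4$ gives
\begin{equation}\label{eq:tangent}
e^{-s}\geqslant e^{-0.4}(1.4-s)\geqslant0.67\,(1.4-s)\quad(0\leqslant s\leqslant1).
\end{equation}

First let $R\geqslant3$. Then $\tau\geqslant2/3$, and by \eqref{eq:tangent},
\[
D\geqslant e^{-2v/3}-v/3\geqslant0.938-0.78\,v=0.158+0.78\,h.
\]
The AM--GM inequality for the three terms $0.158$, $0.39h$ and $0.39h$ gives
\[
D^3\geqslant27\cdot0.158\cdot0.39^2\,h^2\geqslant0.648\,h^2.
\]
As $\phi(\zeta)\leqslant1$, we get $\phi(\zeta)^R\leqslant\phi(\zeta)^3\leqslant h/0.648\leqslant1.55\,h$.

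Now let $R=5/2$. Then $\tau=3/5$, and by \eqref{eq:tangent},
\[
D\geqslant0.136+0.802\,h\geqslant\tfrac25\cdot0.34+\tfrac35\cdot\tfrac43h.
\]
The weighted AM--GM inequality gives $D^{5/2}\geqslant0.34\,(4h/3)^{3/2}\geqslant h^{3/2}/2$. Hence $\phi(\zeta)^{5/2}\leqslant2h$.
\end{proof}

The third lemma is the key step. It charges the repair of an SCC entirely to the inputs in $Q_i$, even when these carry only a small part of its fractional cover. Nothing is charged to the inputs in $P_i$, whose degrees are not controlled.

\begin{lem}\label{lem:charge}
Let $\Gamma_i=P_i\cup Q_i$ be a partition with $|P_i|\leqslant R$, and let $w_i=\min_{j\in\Gamma_i}p_j$. Then
\[
w_i\prod_{j\in\Gamma_i}\pi(\xi_j)\leqslant Ce^{-t}\sum_{j\in Q_i}p_j\,\xi_j\,\phi(\xi_j).
\]
\end{lem}
\begin{proof}
If $\xi_j\geqslant1/R$ for some $j\in\Gamma_i$, the left side is zero. Assume this is not so. By Lemma~\ref{lem:decay},
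\[
\prod_{j\in P_i}\phi(\xi_j)\leqslant C^{|P_i|/R}\prod_{j\in P_i}(1-R\xi_j)^{1/R}.
\]
We have $C^{|P_i|/R}\leqslant C$. Apply the weighted AM--GM inequality with weight $1/R$ on each number $1-R\xi_j$, $j\in P_i$, and the remaining weight $1-|P_i|/R$ on the number one. Together with constraint (3) of Problem~\ref{prob:lp}, this gives
\begin{equation}\label{eq:amgm}
\prod_{j\in P_i}\phi(\xi_j)\leqslant C\Big(1-\sum_{j\in P_i}\xi_j\Big)\leqslant C\sum_{j\in Q_i}\xi_j.
\end{equation}
The same constraint gives $\prod_{j\in\Gamma_i}e^{-t\xi_j}\leqslant e^{-t}$. Hence
\begin{align*}
w_i\prod_{j\in\Gamma_i}\pi(\xi_j)
&\leqslant w_i\,e^{-t}\prod_{j\in P_i}\phi(\xi_j)\prod_{l\in Q_i}\phi(\xi_l)\\
&\leqslant Ce^{-t}\sum_{j\in Q_i}w_i\,\xi_j\prod_{l\in Q_i}\phi(\xi_l),
\end{align*}
where the second step uses \eqref{eq:amgm}. In the term with index $j$ we have $w_i\leqslant p_j$, and the product is at most $\phi(\xi_j)$ because $0\leqslant\phi\leqslant1$.
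\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $(\bA,\bB)$ be structurally controllable and $(a,b)$-sparse. Let $R$ be a rational number such that either

\noindent(i)~$R\geqslant\max\{3,b\}$ and $a\leqslant\frac58e^{R-1}$, or

\noindent(ii)~$R=5/2$ and $a,b\leqslant2$.

\noindent Then Algorithm~\ref{alg:main} returns in polynomial time a set $\cW\in\cK$ with $p(\cW)\leqslant R\,\plp$. In particular, minCCIS on $(a,b)$-sparse systems has a deterministic polynomial algorithm with ratio
\[
\max\{3,\ b,\ \ln a+3/2\}.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:budget}, the vector $y$ meets the hypothesis of Lemma~\ref{lem:pipage}. So the algorithm is polynomial and $\cS$ is dilation free. The set $\cW$ contains $\cS$ and misses no $\cN_i$. By Proposition~\ref{prop:lin}, $\cW\in\cK$. Each missed SCC adds at most $w_i$ to the cost, so $p(\cW)\leqslant F_w(y)$.

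Take the partitions from Definition~\ref{def:sparse}. In both cases $|P_i|\leqslant b\leqslant R$, and each input lies in at most $a$ of the sets $Q_i$. Summing Lemma~\ref{lem:charge} over $i$ gives
\[
F_w(y)\leqslant\sum_{j=1}^mp_j\Big(1-\pi(\xi_j)+aCe^{-t}\,\xi_j\,\phi(\xi_j)\Big).
\]
In case (i), $aCe^{-t}\leqslant\frac58\cdot1.55<0.98$. In case (ii), $aCe^{-t}\leqslant4e^{-3/2}<0.98$. By \eqref{eq:budget}, $F_w(y)\leqslant R\sum_jp_j\xi_j=R\,\plp$.

For the last claim, note that $\ln(8/5)<0.48$. Choose a rational $R'$ between $\ln a+1.48$ and $\ln a+1.5$. Then $R=\max\{3,b,R'\}$ satisfies (i), and $\plp\leqslant p^\star$.
\end{proof}

\begin{rem}
The algorithm uses only the number $R$, and never the partitions. The pair $(a,b)$ need not be supplied. By Lemma~\ref{lem:hall}, we can test all $a\leqslant q$ and $b\leqslant m$ in polynomial time and keep the pair with the smallest ratio.
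\end{rem}

With $(a,b)=(\Delta-1,0)$, Theorem~\ref{th:main} is within an additive constant of $H(\Delta)$. A different repair stage brings the ratio below $H(\Delta)$. We use the fractional form of Chv\'atal's theorem.

\begin{prop}[\cite{Chv}]\label{prop:chv}
Consider a set cover instance in which set $j$ has $r_j$ elements and cost $p_j$. For every fractional cover $\xi$, the greedy cover costs at most $\sum_jH(r_j)\,p_j\,\xi_j$.
\end{prop}

\begin{theorem}\label{th:delta}
Let $d=\Delta-1$ and $k=\lceil d/e\rceil$. On every structurally controllable system, minCCIS has a deterministic polynomial algorithm with ratio
\[
H(k)+\frac{d}{ek}<H(\Delta).
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:pipage} with $y=\xi$ and $w_i=\frac1k\sum_{j\in\Gamma_i}p_j\xi_j$. Each product in \eqref{eq:F} is at most $1/e$, and $\sum_iw_i\leqslant d\,\plp/k$. Thus $F_w(\xi)\leqslant(1+d/(ek))\,\plp$.

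Cover the SCCs missed by $\cS$ greedily. Let $r_j$ be the number of them adjacent to $u_j$. For all integers $r\geqslant0$ we have $H(r)\leqslant H(k)+(r-k)/k$. By Proposition~\ref{prop:chv}, the greedy stage costs at most
\[
\sum_jp_j\xi_j\Big(H(k)-1+\frac{r_j}{k}\Big)=(H(k)-1)\,\plp+\!\!\sum_{i:\,\cS\cap\Gamma_i=\emptyset}\!\!w_i.
\]
The resulting set lies in $\cK$. Its cost is at most $(H(k)-1)\plp+F_w(\xi)$, which gives the stated ratio.

We now compare this with $H(d+1)$. For $d=1,2$ the ratio is $1+d/e$, and the inequality is checked directly. Let $d\geqslant3$ and $\lambda=d/e$, so that $1\leqslant k-1<\lambda<k$. With $\gamma$ denoting Euler's constant, DeTemple \cite{DeT} proved that
\[
0<H(r)-\gamma-\ln(r+\tfrac12)<\frac1{24r^2}\qquad(r\geqslant1).
\]
Hence $H(r)\leqslant\gamma+\ln(r+0.55)$ for $r\geqslant2$, since then $1/(24r^2)\leqslant0.05/(r+0.55)$. This bound also holds for $r=1$, by direct evaluation. By concavity of the logarithm,
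\begin{align*}
H(k)+\frac\lambda k&=1+(k-\lambda)H(k-1)+(\lambda-k+1)H(k)\\
&\leqslant1+\gamma+\ln(\lambda+0.55)\\
&=\gamma+\ln(d+0.55\,e).
\end{align*}
As $0.55\,e<3/2$, this is less than $\gamma+\ln(d+3/2)<H(d+1)$.
\end{proof}

Running both algorithms and keeping the cheaper output gives both guarantees at once.

\section{Optimality of the Approximation Ratio}\label{sec:hard}
The lower bounds come from two known hardness results.

\begin{prop}[\cite{KM}, \cite{KR}]\label{prop:vc}
For fixed $b\geqslant4$ and $\epsilon>0$, it is NP-hard to approximate minimum weight vertex cover in $b$-uniform hypergraphs within $b-\epsilon$ \cite{KM}. Under the Unique Games Conjecture, the same holds for $b=2,3$ \cite{KR}.
\end{prop}

A proof of the Unique Games Conjecture is given in the recent preprint \cite{OAI}. We keep the hypothesis visible wherever it is used.

\begin{prop}[\cite{Tre}]\label{prop:sc}
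There is a constant $c$ such that, for every sufficiently large fixed $a$, it is NP-hard to approximate set cover with sets of size at most $a$ within $\ln a-c\ln\ln a$.
\end{prop}

\begin{theorem}\label{th:hard}
Fix $a\geqslant1$, $b\geqslant0$ and $\epsilon>0$. On $(a,b)$-sparse systems, minCCIS is NP-hard to approximate

\noindent(i)~within $b-\epsilon$ if $b\geqslant4$, and also if $b\in\{2,3\}$ and the Unique Games Conjecture holds, and

\noindent(ii)~within $\ln a-c\ln\ln a$ if $a$ is sufficiently large.

\noindent Statement (i) holds even when $\cG$ has degeneracy at most $b$.
\end{theorem}
\begin{proof}
We use the standard embedding of set cover \cite{PKA}. Create a state for each element and an input for each set, with the same cost. Let $\bA$ have $\star$ exactly on the diagonal, and let $\bB$ be the incidence pattern of the set system. Every set of inputs is dilation free, and every state is a non-top linked SCC. So $\cK$ is the family of set covers.

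Vertex cover in a $b$-uniform hypergraph is the case in which $|\Gamma_i|=b$ for all $i$. Taking $P_i=\Gamma_i$ shows that the system is $(a,b)$-sparse, and $\cG$ has degeneracy at most $b$. If instead all sets have size at most $a$, take $Q_i=\Gamma_i$. Propositions~\ref{prop:vc} and~\ref{prop:sc} now give (i) and (ii).
\end{proof}

\begin{rem}
If $b\geqslant\max\{3,\ln a+3/2\}$, then the integrality gap of Problem~\ref{prob:lp} over $(a,b)$-sparse systems is exactly $b$, with no complexity assumption. Theorem~\ref{th:main} is the upper bound. For the lower bound, embed the complete $b$-uniform hypergraph on $m$ vertices with unit costs. Then $p^\star=m-b+1$ and $\plp\leqslant m/b$, and we let $m\to\infty$.
\end{rem}

\section{Special Cases}\label{sec:cases}
We first express the ratio through the density. For an integer $k\geqslant3$, put
\[
a_k=\Big\lfloor\tfrac58e^{k-1}\Big\rfloor,\qquad \delta_k=\frac{(k+1)\,a_k}{a_k+1}.
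\]
Then $a_k\geqslant k+1$, and so $k<\delta_k<k+1$. For instance, $\delta_3=3.2$, $\delta_4\approx4.62$ and $\delta_5\approx5.83$. The difference $k+1-\delta_k$ decays exponentially in $k$.

\begin{cor}\label{cor:density}
Let $k\geqslant3$ be an integer. Algorithm~\ref{alg:main} with $R=k$ has ratio $k$ on all systems of density at most $\delta_k$. This includes the systems for which $\cG$ has density, arboricity or degeneracy at most $k$. On each of these classes, the ratio $k-\epsilon$ is NP-hard to achieve for every $\epsilon>0$ if $k\geqslant4$. The same holds for $k=3$ under the Unique Games Conjecture.
\end{cor}
\begin{proof}
By Theorem~\ref{th:main}(i), it suffices to show that the system is $(a_k,k)$-sparse. By Lemma~\ref{lem:hall}, we need $X\leqslant a_k|J|$ for all $I,J$, where $X=|E(I,J)|-k|I|$. Removing from $I$ an SCC with at most $k$ neighbours in $J$ does not decrease $X$. So we may assume that every SCC in $I$ has at least $k+1$ neighbours in $J$, and then $|I|\leqslant X$. The density bound gives
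\[
X\leqslant(\delta_k-k)|I|+\delta_k|J|\leqslant(\delta_k-k)X+\delta_k|J|.
\]
Hence $X\leqslant\delta_k|J|/(k+1-\delta_k)=a_k|J|$. Each of the classes contains all systems of degeneracy at most $k$, so the hardness follows from Theorem~\ref{th:hard}(i).
\end{proof}

The next class contains the networks that can be laid out in the plane together with their actuators.

\begin{cor}\label{cor:planar}
Algorithm~\ref{alg:main} with $R=5/2$ has ratio $5/2$ on systems of density at most two. This includes all systems for which the undirected graph underlying $\cD(\bA,\bB)$ is planar.
\end{cor}
\begin{proof}
By Lemma~\ref{lem:hall}, a system of density at most two is $(2,2)$-sparse, so Theorem~\ref{th:main}(ii) applies. The graph $\cG$ arises from $\cD(\bA,\bB)$ by contracting each $\cN_i$ and deleting the other states, the loops and the repeated edges. So $\cG$ is planar if $\cD(\bA,\bB)$ is. A simple bipartite planar graph on $r$ vertices has at most $2r$ edges, and this applies to every subgraph of $\cG$.
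\end{proof}

Finally, we return to the influence network of Section~\ref{sec:intro}. Selecting inputs there is the weighted dominating set problem.

\begin{cor}\label{cor:dom}
For every integer $k\geqslant3$, minimum weight dominating set in graphs of arboricity at most $k$ has a deterministic polynomial algorithm with ratio $k$.
\end{cor}
\begin{proof}
Create a state and an input for each vertex. Let $\bA$ have $\star$ exactly on the diagonal, and let the input of a vertex act on its closed neighbourhood. Then $\cK$ is the family of dominating sets, and $\Gamma_v$ is the closed neighbourhood of $v$.

Split the graph into $k$ forests and direct each tree towards a root, so that all out-degrees are at most $k$. Let $P_v$ be the set of out-neighbours of $v$, and let $Q_v=\Gamma_v\setminus P_v$. A vertex $u$ lies in $Q_v$ only if $v=u$ or $v$ is an out-neighbour of $u$. So the system is $(k+1,k)$-sparse. As $k+1\leqslant a_k$, Theorem~\ref{th:main}(i) applies with $R=k$.
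\end{proof}

\begin{rem}
Applying the results to $(\bA^T,\bar C^T)$, where $\bar C$ is an output pattern, gives the same ratios for selecting outputs for structural observability. The incidence graph then joins the outputs to the SCCs that have no edge to another SCC.
\end{rem}

\section{Conclusion}\label{sec:conclu}
We have shown that the maximum degree in the approximation ratio for minCCIS can be replaced by a measure of sparsity. On $(a,b)$-sparse systems, a deterministic polynomial algorithm has ratio $\max\{3,b,\ln a+3/2\}$, with no restriction on the state matrix (Theorem~\ref{th:main}). For density at most an integer $k\geqslant3$ the ratio is $k$. Unless P\,=\,NP, this is optimal for $k\geqslant4$, and for $k=3$ under the Unique Games Conjecture (Corollary~\ref{cor:density}). The same rounding step gives a ratio below $H(\Delta)$ on every system (Theorem~\ref{th:delta}).

Two gaps remain. For density two, our ratio is $5/2$, while the lower bound is $2$ under the Unique Games Conjecture. When $\ln a$ dominates $b$, our upper and lower bounds differ by an additive $O(\ln\ln a)$.

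\end{document}
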